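\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tL}{\tilde L}
\newcommand{\tH}{\tilde H}

\title{Hazards of AI agents from two runs per task:\\ a sharp bound on what is left unidentified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a proportional-hazards frailty model of an AI agent, the probabilities that one run and that two runs of a task succeed, as functions of task length, identify the baseline cumulative hazard up to scale if the frailty has a finite mean. With a log-logistic horizon curve and a Weibull baseline the mean is infinite, except in a boundary case, and identification fails. We ask how large such a failure can be, and find that it is always minute. With no condition on the frailty, two models that share both curves on an interval of lengths give every ratio of cumulative hazards there the same value to within $4.4$ parts per million, and the same local Weibull shape to within $20$ parts per million. We give the best possible constants, both overall and for each tail index of the frailty. An explicit sum recovers the baseline from the curves, with a worst-case error within $10^{-11}$ of the optimum. It follows that two runs fix the whole family of pass$^n$ curves to within $1.61\times10^{-6}$, and that the bivariate diagonal fixes a frailty copula to the same accuracy in every dimension. By contrast, the probability that all of $n$ attempts fail can be ambiguous by a factor close to two. A version of the bound holds for a handful of task lengths and is Lipschitz in errors in the curves.
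\end{abstract}

\section{Introduction}\label{sec:intro}

A horizon curve $S(t)$ gives the probability that an agent completes a task of length $t$. \citet{zhao2026} models it as $S(t)=\E e^{-ZH(t)}$, with a random task difficulty $Z$ and a baseline cumulative hazard $H$, and shows that $S$ alone says little about $H$. The remedy proposed there is a second run, which supplies the pass$^2$ curve $m_2(t)=\E e^{-2ZH(t)}$. The two curves determine $H$ up to scale if $H$ is Weibull or if $\E Z<\infty$.

Without these assumptions they need not. Zhao's Appendix~B constructs a second model with the same log-logistic $S$ and the same $m_2$, and observes that the perturbation has relative size about $10^{-7}$. That leaves a question. Is this one example small by accident, or is \emph{every} failure of identification small? In the first case, conclusions about $H$ from two runs would depend on a functional form or on a tail condition that the fitted models violate. We show that the second case holds, and we compute the exact worst case.

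\paragraph{Contributions.}
\begin{enumerate}
\item \emph{A universal bound} (Section~\ref{sec:bound}). For every frailty and every baseline, the two curves determine $H(t_2)/H(t_1)$ to within a factor $1+4.37\times10^{-6}$. An explicit sum along the orbits of the map $S(t)\mapsto m_2(t)$ recovers it (Theorem~\ref{thm:main}). The same sum gives an approximate identification theorem, free of tail conditions, for the mixed proportional hazard model with a binary regressor (Corollary~\ref{cor:mph}).
\item \emph{The best constants} (Section~\ref{sec:sharp}). We find the exact worst case for each tail index, and the whole identified set for log-logistic curves (Theorem~\ref{thm:alpha}). These results show that the universal constants cannot be lowered (Corollary~\ref{cor:sharp}).
\item \emph{Consequences for more runs} (Section~\ref{sec:more}). The pass$^n$ curves are determined to within $1.61\times10^{-6}$, uniformly in $n$ (Corollary~\ref{cor:more}). The relative-error form of this statement is false for pass@$n$ (Proposition~\ref{prop:passat}).
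\item \emph{Finite designs} (Section~\ref{sec:finite}). Seven suitably spaced lengths already give a ratio of cumulative hazards to about half a percent when $S-m_2=0.1$, and the bound degrades linearly with errors in the curves (Theorem~\ref{thm:ladder}).
\end{enumerate}

\paragraph{Related work.} The pair $(S,m_2)$ determines the diagonal of an Archimedean copula. The diagonal determines the copula under Frank's condition that its slope at one is two \citep{frank1996,erdely2014}, and diagonals in two consecutive dimensions determine it in general \citep{jaworski2009}. \citet{jimenez2026} give an explicit log-periodic counterexample among convex generators, and \citet{tedesco2026} gives a related one for dependent censoring. In duration analysis, identification from a regressor rests on a finite mean \citep{elbers1982} or a restriction on the tail \citep{heckman1984}. \citet{ridder1990} stated identification up to a power transformation, and \citet{abbring2015} showed that this needs a regular-variation condition. These results decide whether identification is exact. We know of no earlier bound on the size of its failure.

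Several ingredients are classical. The logarithm of an exponential variable is almost uniform modulo one, a fact studied under the heading of Benford's law \citep{engel2003,cuff2015}. Very small log-periodic oscillations are known in branching processes as near-constancy \citep{dubuc1982,biggins1991}. Our extremal examples use the semistable exponent in Zhao's counterexample. The contour integral behind Theorem~\ref{thm:ladder} is the standard one for recovering bounded analytic functions from point values \citep{osipenko2000}. Finally, \citet{singh2026} show that a fixed number of runs on one population of tasks does not identify pass@$n$ for larger $n$. Our extrapolation result uses the variation across task lengths, which that setting does not have.

\section{Setup, and what two equivalent models share}\label{sec:setup}

We use the frailty model of \citet{zhao2026} with an unrestricted baseline. The law of the frailty is the same at every length, and runs are independent given the frailty.

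\begin{definition}[Model]
A \emph{model} is a pair $(Z,H)$, where $Z$ takes values in $[0,\infty)$ with $q:=\Pr(Z=0)<1$, and $H$ is a continuous increasing bijection of $(0,\infty)$. With $L(u)=\E e^{-uZ}$, its curves are
\[
S(t)=L(H(t)),\qquad m_r(t)=L(rH(t)).
\]
\end{definition}

For an integer $r$, $m_r$ is the probability that $r$ runs all succeed. We fix a real $r>1$; two runs correspond to $r=2$. Two models \emph{agree on $I$} if they have the same $S$ and the same $m_r$ on the set $I$. Tildes mark the second model. Since $(Z/c,cH)$ has the same curves as $(Z,H)$, the target is
\[
Y(t_1,t_2):=\log_r\{H(t_2)/H(t_1)\},\qquad t_1<t_2 .
\]
The \emph{diagonal} of a model is $\delta(s)=L(rL^{-1}(s))$, an increasing bijection of $(q,1)$. It is observable through $m_r=\delta\circ S$. Its iterates satisfy $\delta^j(L(u))=L(r^ju)$ for all $j\in\mathbb Z$.

\begin{lemma}[An interval of lengths determines the diagonal]\label{lem:interval}
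If two models agree on a non-empty open interval $I$, then $q=\tilde q$ and $\delta=\tilde\delta$. The map $K=\tL^{-1}\circ L$ is an analytic increasing bijection of $(0,\infty)$, with $K(ru)=rK(u)$ for all $u$ and $\tH=K\circ H$ on $I$.
\end{lemma}

\begin{proof}
$L$ is analytic with $L'<0$, so $\delta$ is analytic, and so is $\tilde\delta$. They coincide on the interval $S(I)$, hence on $(\max(q,\tilde q),1)$. If $q>\tilde q$, letting $s\downarrow q$ gives $\tilde\delta(q)=q$, which contradicts $\tilde\delta(s)<s$. By symmetry $q=\tilde q$. The identities for $K$ restate $\delta=\tilde\delta$ and $S=\tilde S$.
\end{proof}

So $K(u)/u$ is periodic in $\log u$. The functional equation puts no limit on how much this ratio oscillates. The limit comes from the fact that $L$ and $\tL$ are both Laplace transforms.

\section{Two runs determine the baseline up to a universal error}\label{sec:bound}

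Define the \emph{orbit sum}
\begin{equation}\label{eq:A}
A(t_1,t_2)=\frac1{1-q}\sum_{j\in\mathbb Z}\bigl\{\delta^j(S(t_1))-\delta^j(S(t_2))\bigr\},\qquad t_1<t_2 .
\end{equation}
Its terms are positive. It depends only on the observed curves, because $q=\lim_{j\to\infty}\delta^j(s)$.

Let $\xi$ be a standard exponential variable. The density of $\log_r\xi$ modulo one is
\[
w_0(y)=\ln r\sum_{j\in\mathbb Z}r^{j+y}\exp(-r^{j+y}).
\]
With $\omega=2\pi/\ln r$, its Fourier coefficients are $\E\xi^{il\omega}=\Gamma(1+il\omega)$ \citep[cf.][Theorem~4.1]{cuff2015}. Hence, for certain phases $\phi_l$,
\begin{equation}\label{eq:fourier}
w_0(y)=1+2\sum_{l\ge1}g_l\cos(2\pi ly-\phi_l),\qquad g_l=|\Gamma(1+il\omega)|=\Bigl(\frac{\pi l\omega}{\sinh\pi l\omega}\Bigr)^{1/2}.
\end{equation}

For any positive continuous $1$-periodic function $w$ with mean one, put
\[
\lambda(w)=\frac{\max w}{\min w},\qquad
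D(w)=\max\Bigl\{|J|-|\tilde J|:\ J,\tilde J\text{ bounded intervals with }\int_Jw=\int_{\tilde J}w\Bigr\}.
\]
If $W$ is a primitive of $w$, then $P=W^{-1}-\mathrm{id}$ is $1$-periodic and $D(w)=\max_{a,b,c}\{P(a+c)-P(a)-P(b+c)+P(b)\}$. So the maximum is attained, and $D$ and $\lambda$ are continuous under uniform convergence of $w$. The three universal constants are
\[
\Delta_r=\frac2\pi\sum_{l\ge1}\frac{g_l}{l},\qquad D_r=D(w_0),\qquad \lambda_r=\lambda(w_0).
\]

\begin{theorem}[Universal bound]\label{thm:main}
\leavevmode
\begin{enumerate}
\item In every model, $|A(t_1,t_2)-Y(t_1,t_2)|\le\Delta_r$ for all $t_1<t_2$.
\item If two models agree on an open interval $I$, then for all $t_1<t_2$ in $I$,
\begin{equation}\label{eq:bounds}
|\tilde Y(t_1,t_2)-Y(t_1,t_2)|\le D_r,\qquad \lambda_r^{-1}\le\frac{\tilde Y(t_1,t_2)}{Y(t_1,t_2)}\le\lambda_r .
\end{equation}
\end{enumerate}
\end{theorem}

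\begin{proof}
Put $y_i=\log_rH(t_i)$. The $j$th term of the sum in \eqref{eq:A} is
\[
L(r^{j+y_1})-L(r^{j+y_2})=\E\int_{y_1}^{y_2}(\ln r)\,Zr^{j+y}\exp(-Zr^{j+y})\,dy .
\]
Summing over $j$ by Tonelli's theorem gives
\[
A(t_1,t_2)=\E\Bigl[\int_{y_1}^{y_2}w_0(y+\log_rZ)\,dy\Bigm|Z>0\Bigr].
\]
Thus $A$ is an average of the $w_0$-masses of intervals of length $Y$. The mass of such an interval is a continuous periodic function of its position. By the intermediate value theorem there is an interval $J$ with
\begin{equation}\label{eq:J}
|J|=Y(t_1,t_2),\qquad \int_Jw_0=A(t_1,t_2).
\end{equation}
Part 1 follows from \eqref{eq:fourier}, since $|\int_J\cos(2\pi ly-\phi_l)\,dy|\le1/(\pi l)$. For part 2, Lemma~\ref{lem:interval} shows that the two models have the same $A$. So \eqref{eq:J} gives intervals of lengths $Y$ and $\tilde Y$ with equal $w_0$-mass, and both bounds follow from the definitions of $D$ and $\lambda$.
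\end{proof}

For two runs the constants are (Appendix~\ref{app:const})
\begin{equation}\label{eq:numbers}
\Delta_2=3.146\ldots\times10^{-6},\qquad 2^{D_2}=1+4.36\ldots\times10^{-6},\qquad \lambda_2=1+1.976\ldots\times10^{-5}.
\end{equation}
The first bound in \eqref{eq:bounds} does not grow with the distance between $t_1$ and $t_2$. The second is local. Letting $t_2\to t_1$, it shows that the local Weibull shape $k(t)=d\ln H/d\ln t$, where it exists, is determined to within the factor $\lambda_2$.

The size of the constants is governed by $e^{-\pi^2/\ln r}$. Indeed $\Delta_r$ increases with $r$, and $\Delta_r\sim4(\ln r)^{-1/2}e^{-\pi^2/\ln r}$ as $r\downarrow1$. For instance, $\Delta_3\approx4.8\times10^{-4}$ and $\Delta_4\approx2.8\times10^{-3}$. So, in the worst case, pass$^2$ is a much better companion to $S$ than pass$^4$.

The orbit sum does not involve $r$, so it is also useful when $r$ is unknown.

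\begin{corollary}[Unknown hazard ratio]\label{cor:mph}
Let $r,\tilde r>1$, and suppose that $L(H(t))=\tL(\tH(t))$ and $L(rH(t))=\tL(\tilde r\tH(t))$ on an open interval $I$. Then for $t_1<t_2$ in $I$,
\[
\Bigl|\log_{\tilde r}\frac{\tH(t_2)}{\tH(t_1)}-\log_r\frac{H(t_2)}{H(t_1)}\Bigr|\le\Delta_r+\Delta_{\tilde r}.
\]
\end{corollary}

\begin{proof}
The proof that $q=\tilde q$ and $\delta=\tilde\delta$ in Lemma~\ref{lem:interval} does not use $r=\tilde r$. The two models therefore have the same orbit sum. Apply Theorem~\ref{thm:main}(1) to each.
\end{proof}

This is the mixed proportional hazard model with a binary regressor and hazard ratio $r$. The corollary says that $\tH$ is proportional to $H^{\ln\tilde r/\ln r}$ up to an explicit error. In this model, then, the conclusion of \citet{ridder1990} holds approximately without the regular variation that \citet{abbring2015} need for it to hold exactly.

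It also covers one kind of dependence between runs. If an unknown constant fraction $\rho<1$ of the hazard is a shock common to both runs, both succeed with probability $L((2-\rho)H(t))$. The baseline is then determined up to scale and a power, with error at most $2\Delta_2$ in the above sense. The power itself is not determined.

\section{The bound is sharp}\label{sec:sharp}

Say that a diagonal has \emph{index} $\alpha$ if $(1-\delta(s))/(1-s)\to r^\alpha$ as $s\uparrow1$. Equivalently, $(1-m_r(t))/(1-S(t))\to r^\alpha$ as $t\downarrow0$. Index one is Frank's condition, and gives exact identification. For $0<\alpha<1$ define
\[
\varphi_\alpha(u)=\sum_{j\in\mathbb Z}r^{-j\alpha}(1-e^{-r^ju}),\qquad W_\alpha(y)=\frac1\alpha\log_r\varphi_\alpha(r^y),\qquad w_\alpha=W_\alpha'.
\]
Since $\varphi_\alpha(ru)=r^\alpha\varphi_\alpha(u)$, the function $w_\alpha$ is positive and $1$-periodic with mean one.

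We use three facts about Bernstein functions \citep[Chapter~3]{schilling2012}. They have a unique representation $a+bu+\int(1-e^{-uz})\,\Pi(dz)$ with $a,b\ge0$ and $\Pi$ a L\'evy measure. They are closed under finite pointwise limits on $(0,\infty)$. And $1/(1+\varphi)$ is completely monotone if $\varphi$ is Bernstein.

\begin{lemma}[Semistable exponents; classical]\label{lem:semi}
For $0<\alpha<1$, the non-zero Bernstein functions with $\varphi(ru)=r^\alpha\varphi(u)$ are exactly
\begin{equation}\label{eq:mix}
\varphi(u)=\int_{[1,r)}\varphi_\alpha(uz)\,\nu(dz),\qquad \nu\text{ a finite non-zero measure}.
\end{equation}
\end{lemma}

\begin{proof}
Uniqueness of the representation gives $a=r^\alpha a$, $rb=r^\alpha b$ and $\Pi(rB)=r^{-\alpha}\Pi(B)$ for Borel sets $B$. So $a=b=0$, and \eqref{eq:mix} holds with $\nu$ the restriction of $\Pi$ to $[1,r)$. The converse is immediate.
\end{proof}

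\begin{theorem}[The worst case at each index]\label{thm:alpha}
Let $0<\alpha<1$.
\begin{enumerate}
\item If two models agree on an open interval and their diagonal has index $\alpha$, then \eqref{eq:bounds} holds with $D(w_\alpha)$ and $\lambda(w_\alpha)$ in place of $D_r$ and $\lambda_r$.
\item Fix $\beta,h>0$ and put $k=\beta/\alpha$. The models with curves
\begin{equation}\label{eq:loglogistic}
S(t)=\frac1{1+(t/h)^\beta},\qquad m_r(t)=S(r^{1/k}t),\qquad t>0,
\end{equation}
are exactly those with $L=1/(1+\varphi)$ and $H(t)=\varphi^{-1}((t/h)^\beta)$ for some $\varphi$ of the form \eqref{eq:mix}. Their diagonal has index $\alpha$.
\item Neither constant in part 1 can be lowered, even among the models of part 2. The constant $D(w_\alpha)$ is attained.
\end{enumerate}
\end{theorem}

\begin{proof}
1: Rescale the second model so that $K(1)=1$; then $K(r^{-j})=r^{-j}$ for all $j$. The Bernstein functions
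\[
b_j(u)=\frac{1-L(r^{-j}u)}{1-L(r^{-j})},\qquad \tilde b_j(u)=\frac{1-\tL(r^{-j}u)}{1-\tL(r^{-j})}
\]
satisfy $\tilde b_j\circ K=b_j$. By monotonicity and concavity, $\min(1,u)\le b_j(u)\le\max(1,u)$. By Helly's theorem, along a subsequence $j\to\infty$ they converge pointwise to positive Bernstein functions $\varphi$ and $\tilde\varphi$ with $\tilde\varphi\circ K=\varphi$. The index condition gives $b_j(ru)/b_j(u)\to r^\alpha$, and likewise for $\tilde b_j$. So both limits have the form \eqref{eq:mix}.

Put $y_i=\log_rH(t_i)$. By \eqref{eq:mix}, $\varphi(H(t_2))/\varphi(H(t_1))$ is a weighted average over $z$ of
\[
\frac{\varphi_\alpha(zH(t_2))}{\varphi_\alpha(zH(t_1))}=r^{\alpha\int_{J_z}w_\alpha},\qquad J_z=[y_1,y_2]+\log_rz .
\]
It therefore equals $r^{\alpha\int_Jw_\alpha}$ for some interval $J$ of length $Y$. The same argument for the second model gives an interval $\tilde J$ of length $\tilde Y$. Since $\tilde\varphi(\tH(t_i))=\varphi(H(t_i))$, the two intervals have equal $w_\alpha$-mass, and the bounds follow.

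2: Given a model with these curves, put $\varphi=1/L-1$. Then $\varphi(H(t))=(t/h)^\beta$ and $\varphi(ru)=r^\alpha\varphi(u)$. Consequently, as $j\to\infty$,
\begin{equation}\label{eq:limit}
r^{j\alpha}\{1-L(r^{-j}u)\}=\frac{\varphi(u)}{1+r^{-j\alpha}\varphi(u)}\longrightarrow\varphi(u).
\end{equation}
So $\varphi$ is Bernstein, and Lemma~\ref{lem:semi} applies. Conversely, any $\varphi$ of the form \eqref{eq:mix} is an increasing bijection of $(0,\infty)$. Then $1/(1+\varphi)$ is completely monotone and tends to one at zero, so it is the Laplace transform of a frailty. Substitution gives \eqref{eq:loglogistic}, from which the index can be read off.

3: Take $\varphi=c\varphi_\alpha$ with $c>0$, and let $H_c$ be the corresponding baseline. Then
\begin{equation}\label{eq:Hc}
W_\alpha(\log_rH_c(t))=k\log_r(t/h)-\alpha^{-1}\log_rc .
\end{equation}
Let $J$ and $\tilde J$ be any two intervals with the same $w_\alpha$-mass $M>0$. Fix $t_1$ and put $t_2=r^{M/k}t_1$. Choose $c$ and $\tilde c$ so that $\log_rH_c(t_1)$ and $\log_rH_{\tilde c}(t_1)$ are the left endpoints of $J$ and $\tilde J$. By \eqref{eq:Hc}, the values at $t_2$ are the right endpoints. So $Y=|J|$ and $\tilde Y=|\tilde J|$. A maximising pair of intervals attains $D(w_\alpha)$. Short intervals at a minimum and a maximum of $w_\alpha$ approach $\lambda(w_\alpha)$.
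\end{proof}

The curves \eqref{eq:loglogistic} are those that the estimator of \citet{zhao2026} fits, with Weibull shape $k>\beta$. In every model of part 2, $u\varphi'(u)/\varphi(u)$ is a weighted average of values of $\alpha w_\alpha$. Hence the local shape satisfies
\[
k/\max w_\alpha\le k(t)\le k/\min w_\alpha ,
\]
and the baselines $H_c$ reach both ends. For $r=2$ and $\alpha=\frac12$, this gives $|k(t)/k-1|<1.9\times10^{-6}$ (Appendix~\ref{app:const}).

\begin{corollary}[Optimality]\label{cor:sharp}
The constants $D_r$ and $\lambda_r$ in Theorem~\ref{thm:main} cannot be lowered, even for log-logistic horizon curves. Every rule that computes $Y(t_1,t_2)$ from the curves $S$ and $m_r$ has worst-case error at least $D_r/2$. For $r=2$ this exceeds $\Delta_2-10^{-11}$, so the orbit sum is optimal to within $10^{-11}$.
\end{corollary}

\begin{proof}
Let $u=r^y$ with $0\le y\le1$, so that $w_\alpha(y)=u\varphi_\alpha'(u)/\{\alpha\varphi_\alpha(u)\}$. As $\alpha\downarrow0$, uniformly in $y$,
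\[
u\varphi_\alpha'(u)=\sum_jr^{-j\alpha}r^jue^{-r^ju}\to\frac{w_0(y)}{\ln r},\qquad
\alpha\varphi_\alpha(u)=\frac{\alpha}{1-r^{-\alpha}}+O(\alpha)\to\frac1{\ln r}.
\]
So $w_\alpha\to w_0$ uniformly, and therefore $D(w_\alpha)\to D_r$ and $\lambda(w_\alpha)\to\lambda_r$. Theorem~\ref{thm:alpha}(3) gives the first claim. A rule returns the same number for two models with the same curves, so on one of them its error is at least $|\tilde Y-Y|/2$. The numerical claim is verified in Appendix~\ref{app:const}.
\end{proof}

These are worst cases over diagonals. Some diagonals of index below one still determine the model exactly (Remark~\ref{rem:exact}).

\section{What two runs say about more runs}\label{sec:more}

From here on $r=2$. A \emph{frailty copula} is a copula $L(L^{-1}(s_1)+\dots+L^{-1}(s_d))$, where $L$ is the Laplace transform of a positive random variable.

\begin{corollary}[All pass$^n$ curves, and frailty copulas]\label{cor:more}
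If two models agree on an open interval $I$, then for all $n\ge1$ and $t\in I$,
\[
|\tilde m_n(t)-m_n(t)|\le\frac{D_2\ln2}{e}<1.61\times10^{-6},\qquad 2^{-D_2}\le\frac{1-\tilde m_n(t)}{1-m_n(t)}\le2^{D_2}.
\]
Two frailty copulas with the same bivariate diagonal differ by less than $1.61\times10^{-6}$ at every point, in every dimension $d$.
\end{corollary}

\begin{proof}
The models $(Z,\mathrm{id})$ and $(\tilde Z,K)$ agree on $(0,\infty)$. By Theorem~\ref{thm:main}(2) there is an $a>0$ with $a\le K(u)/u\le2^{D_2}a$ for all $u$. For positive $x_1,\dots,x_d$ with sum $x$, both $K(x)$ and $\sum_iK(x_i)$ then lie in $[ax,2^{D_2}ax]$. Since $L(x)=\tL(K(x))$ and $|u\tL'(u)|=\E[u\tilde Ze^{-u\tilde Z}]\le1/e$,
\[
\Bigl|L\Bigl(\sum_ix_i\Bigr)-\tL\Bigl(\sum_iK(x_i)\Bigr)\Bigr|\le\frac{D_2\ln2}{e}.
\]
Take $d=n$ and $x_i=H(t)$ for the curves, and $x_i=L^{-1}(s_i)$ for the copulas. The ratio bound follows because $1-\tL(u)$ increases and $(1-\tL(u))/u$ decreases.
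\end{proof}

\paragraph{What a third run can resolve.} The curves $S$, $m_2$ and $m_3$ identify $H$ up to scale exactly \citep{jaworski2009,zhao2026}. That last step is out of statistical reach. Take two models that agree on $I$, and run tasks with lengths in $I$ three times each. The probabilities of $0,1,2,3$ successes differ between the models by $x\cdot(-1,3,-3,1)$, where $|x|<1.61\times10^{-6}$. Suppose that one of the models gives each count probability at least $0.05$ at the lengths used. The $\chi^2$ divergence per task is then at most $400x^2<1.04\times10^{-9}$. By Pinsker's inequality, a test between the models with both error probabilities at most $5\%$ needs more than $10^9$ independent tasks.

The probability that at least one of $n$ runs fails is thus known to a relative error of $4.4\times10^{-6}$, whatever $n$ is. The probability that all of them fail, $f_n(t)=\E(1-e^{-ZH(t)})^n=1-\text{pass@}n$, behaves differently.

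\begin{proposition}[pass@$n$ is not determined]\label{prop:passat}
Fix curves \eqref{eq:loglogistic} with $r=2$ and $0<\alpha<1$, and let $\eta>0$. There are two models with these curves, a length $t$ and an integer $n$ such that $f_n(t)/\tilde f_n(t)>2^\alpha-\eta$.
\end{proposition}

The proof, in Appendix~\ref{app:proofs}, uses many attempts at short tasks. For large $n$, $f_n$ is essentially a tail probability of $Z$. It can detect frailty mass concentrated near the powers of two, which the Laplace transform smooths away.

\section{Finitely many lengths, and errors in the curves}\label{sec:finite}

The orbit sum uses the whole diagonal, and Lemma~\ref{lem:interval} obtains this from a bounded window by analytic continuation, which is unstable. This section shows that near-identification does not depend on that step.

A \emph{ladder of depth $N\ge1$} for a model is a set of $4N-1$ lengths $t_{-2N}<\dots<t_{2N-2}$ with
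\[
S(t_{j+2})=m_2(t_j),\qquad -2N\le j\le2N-4 .
\]
The condition is observable, and it says that $H(t_{j+2})=2H(t_j)$. The curves thus give the ratio between every second length directly. What remains unknown is $R=H(t_0)/H(t_{-1})$, which lies in $(1,2)$. Every pair of lengths whose ratio of cumulative hazards lies in $(1,2)$ is the pair $(t_{-1},t_0)$ of a ladder of each depth.

\begin{theorem}[Stability on a ladder]\label{thm:ladder}
Fix a model and a ladder of depth $N$ for it, and put $v=S(t_0)-m_2(t_0)$. Let a second model satisfy $|\tilde S-S|\le\varepsilon$ and $|\tilde m_2-m_2|\le\varepsilon$ at the lengths of the ladder, and put $\tilde R=\tH(t_0)/\tH(t_{-1})$. Then
\[
\Bigl|\frac R{\tilde R}-1\Bigr|\le\frac{2B_N+(64N+24)\,2^N\varepsilon}{v},\qquad
B_N=\prod_{j=1}^{2N}\Bigl(\frac{2^{j/2}-1}{2^{j/2}+1}\Bigr)^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The first term falls quickly with the depth:
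\[
2B_1<6.6\times10^{-3},\qquad 2B_2<5.4\times10^{-4},\qquad 2B_3<1.6\times10^{-4},
\]
for ladders of $3$, $7$ and $11$ lengths. With $v=0.1$ and exact curves, seven lengths that span a factor of eight in cumulative hazard fix $R$ to within $0.54\%$.

For estimation, suppose that both curves are estimated to within $\varepsilon/2$ on a window containing the ladder. Then every model that fits the estimates to within $\varepsilon/2$ satisfies the bound. Above the floor $2B_N/v$, the ratio $R$ is therefore estimated at the same rate as the curves.

The factor $1/v$ has no counterpart in Theorem~\ref{thm:main}. For a finite design, some such factor is necessary.

\begin{proposition}[A finite design can be purely ordinal]\label{prop:ordinal}
For any $0<x_1<\dots<x_M$ and $0<\tilde x_1<\dots<\tilde x_M$ there are two positive frailties with $L(x_j)=\tL(\tilde x_j)$ for all $j$. Hence, for any $N$ and any $R,\tilde R\in(1,2)$, there are two models with these ratios that agree on a common ladder of depth $N$.
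\end{proposition}

\section{Discussion and limitations}\label{sec:discussion}

\paragraph{What the assumptions were doing.} With two runs, a Weibull baseline or a finite mean frailty buys exact identification. Theorem~\ref{thm:main} shows that, on an interval of lengths, the most either can add is a few parts per million. A parametric form may still help by reducing sampling error. The substantive assumptions are proportional hazards, conditionally independent runs, and a frailty law that does not change with length.

\paragraph{For evaluation designers.} Two runs per task over a range of lengths carry almost all the identifying information about the baseline and about pass$^n$. Further runs reduce variance, and they allow the model to be tested with no parametric form. The curves $S$ and $m_2$ predict $m_3$ to within $1.61\times10^{-6}$, so any larger discrepancy in the population curves refutes the model.

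\paragraph{Limitations.}
(i) The results concern the end-of-task baseline $H$. Interpreting it as a hazard within a task requires the prefix assumption of \citet{zhao2026}, which is not addressed here.
(ii) Sharpness is proved for the constants of Theorems~\ref{thm:main} and~\ref{thm:alpha}, in the sense stated in Section~\ref{sec:sharp}. We do not claim it for Corollaries~\ref{cor:mph} and~\ref{cor:more} or for Theorem~\ref{thm:ladder}, whose Lipschitz constant is crude.
(iii) We do not characterise the diagonals that determine the frailty exactly.

\begin{thebibliography}{99}\small
\bibitem[Abbring and Ridder(2015)]{abbring2015} J.~H. Abbring and G.~Ridder. Regular variation and the identification of generalized accelerated failure-time models. \emph{Econometric Theory}, 31:1229--1248, 2015.
\bibitem[Biggins and Bingham(1991)]{biggins1991} J.~D. Biggins and N.~H. Bingham. Near-constancy phenomena in branching processes. \emph{Math. Proc. Cambridge Philos. Soc.}, 110:545--558, 1991.
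\bibitem[Boas(1939)]{boas1939} R.~P. Boas. The Stieltjes moment problem for functions of bounded variation. \emph{Bull. Amer. Math. Soc.}, 45:399--404, 1939.
\bibitem[Cuff et~al.(2015)]{cuff2015} V.~Cuff, A.~Lewis and S.~J. Miller. The Weibull distribution and Benford's law. \emph{Involve}, 8:859--874, 2015. arXiv:1402.5854.
\bibitem[Dubuc(1982)]{dubuc1982} S.~Dubuc. \'Etude th\'eorique et num\'erique de la fonction de Karlin--McGregor. \emph{J. Analyse Math.}, 42:15--37, 1982.
\bibitem[Elbers and Ridder(1982)]{elbers1982} C.~Elbers and G.~Ridder. True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.}, 49:403--409, 1982.
\bibitem[Engel and Leuenberger(2003)]{engel2003} H.-A. Engel and C.~Leuenberger. Benford's law for exponential random variables. \emph{Statist. Probab. Lett.}, 63:361--365, 2003.
\bibitem[Erdely et~al.(2014)]{erdely2014} A.~Erdely, J.~M. Gonz\'alez-Barrios and M.~M. Hern\'andez-Cedillo. Frank's condition for multivariate Archimedean copulas. \emph{Fuzzy Sets and Systems}, 240:131--136, 2014.
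\bibitem[Frank(1996)]{frank1996} M.~J. Frank. Diagonals of copulas and Schr\"oder's equation. \emph{Aequationes Math.}, 51:150, 1996.
\bibitem[Heckman and Singer(1984)]{heckman1984} J.~Heckman and B.~Singer. The identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.}, 51:231--241, 1984.
\bibitem[Jaworski(2009)]{jaworski2009} P.~Jaworski. On copulas and their diagonals. \emph{Information Sciences}, 179:2863--2871, 2009.
\bibitem[Jimenez and Laverny(2026)]{jimenez2026} S.~Jimenez and O.~Laverny. Identifiability of Archimedean copulas under dependent censoring: bounded radial laws and finite atomic estimation. arXiv:2612.26717, 2026.
\bibitem[Osipenko(2000)]{osipenko2000} K.~Yu. Osipenko. \emph{Optimal Recovery of Analytic Functions}. Nova Science, 2000.
\bibitem[Ridder(1990)]{ridder1990} G.~Ridder. The non-parametric identification of generalized accelerated failure-time models. \emph{Rev. Econ. Stud.}, 57:167--182, 1990.
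\bibitem[Schilling et~al.(2012)]{schilling2012} R.~L. Schilling, R.~Song and Z.~Vondra\v cek. \emph{Bernstein Functions: Theory and Applications}. De Gruyter, second edition, 2012.
\bibitem[Singh and Singh(2026)]{singh2026} P.~Singh and P.~Singh. What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245, 2026.
\bibitem[Tedesco(2026)]{tedesco2026} L.~Tedesco. Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374, 2026.
\bibitem[Zhao(2026)]{zhao2026} R.~Zhao. Within-task hazards of AI agents: what time-horizon curves, repeated runs and step-level outcomes can identify. arXiv:2611.32415, 2026.
\end{thebibliography}

\appendix

\section{Proofs and further statements}\label{app:proofs}

\paragraph{Proof of Proposition~\ref{prop:passat}.} Use the models with $\varphi=c\varphi_\alpha$, for $c=1$ and $c=\tilde c>1$. Put $\tau=\alpha^{-1}\log_2\tilde c$. Take $\tilde c$ so close to one that $\tau<\min w_\alpha$ and $2^\alpha/\tilde c>2^\alpha-\eta$.

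Fix $n$ and a length $t_0$, and write $u_c=H_c(t_0)$ and $t_j=2^{-j/k}t_0$. Then $H_c(t_j)=2^{-j}u_c$. Expand
\[
f_n=\sum_{i=1}^n(-1)^{i-1}\binom ni\{1-L(iH)\}
\]
and apply \eqref{eq:limit} to each term. In the model with parameter $c$, as $j\to\infty$,
\[
2^{j\alpha}f_n(t_j)\longrightarrow c\,\Sigma_n(u_c),\qquad \Sigma_n(u):=\sum_{l\in\mathbb Z}2^{-l\alpha}(1-e^{-2^lu})^n .
\]

By \eqref{eq:Hc}, $\log_2(u_1/u_{\tilde c})$ lies in $[\tau/\max w_\alpha,\ \tau/\min w_\alpha]$ for every $t_0$. Fix $\gamma$ with $0<\log_2\gamma<\tau/\max w_\alpha$, so that $1<\gamma<2$. For each $n\ge2$ choose $t_0$ so that $u_1=\gamma\ln n$. Then $u_{\tilde c}/\ln n$ stays in a compact subset of $(\frac12,1)$.

Now let $n\to\infty$. For $0<u\le\gamma\ln n$, the terms of $\Sigma_n(u)$ with $l\le-1$ sum to at most
\[
(1-n^{-\gamma/2})^{n-1}\,\gamma\ln n\sum_{l\le-1}2^{l(1-\alpha)}\longrightarrow0 .
\]
The terms with $l\ge0$ are dominated by $2^{-l\alpha}$. Also $(1-n^{-x})^n$ tends to $1$ for $x>1$ and to $0$ for $0<x<1$, uniformly away from $x=1$. Hence $\Sigma_n(u_1)\to\sum_{l\ge0}2^{-l\alpha}$ and $\Sigma_n(u_{\tilde c})\to\sum_{l\ge1}2^{-l\alpha}$. So $f_n(t_j)/\tilde f_n(t_j)$ tends to $2^\alpha/\tilde c$ when first $j\to\infty$ and then $n\to\infty$. \qed

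\paragraph{Proof of Theorem~\ref{thm:ladder}.} Put $u_j=H(t_j)$ and $\tilde u_j=\tH(t_j)$. Extend the first sequence by $u_{j+2}=2u_j$ to an increasing sequence $u_{-2N}<\dots<u_{2N}$. Because $|\tL'|$ is decreasing,
\begin{equation}\label{eq:lip}
|\tL(cu)-\tL(cu')|\le c\,|\tL(u)-\tL(u')|\qquad\text{for }c\ge1 .
\end{equation}

\emph{Step 1: an exact ladder for the second model.} Define $\hat u_j=\tilde u_j$ for $j=-2N$ and $j=-2N+1$, and then $\hat u_{j+2}=2\hat u_j$. Put $e_j=|\tL(\hat u_j)-L(u_j)|$, so the first two values are at most $\varepsilon$. For $j\le2N-2$ we have
\begin{equation}\label{eq:hat}
|\tL(\hat u_j)-\tL(\tilde u_j)|\le e_j+\varepsilon .
\end{equation}
By \eqref{eq:lip} and the bound on $\tilde m_2-m_2$, it follows that $e_{j+2}\le2(e_j+\varepsilon)+\varepsilon$. By induction,
\begin{equation}\label{eq:e}
e_j+3\varepsilon\le2^{N+2+\lfloor j/2\rfloor}\varepsilon\le2^{N+2}\varepsilon\,u_j/u_0 .
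\end{equation}
Rescale the second model so that $\hat u_j=u_j$ for all odd $j$. For even $j$, the ratio $\hat u_j/u_j$ is a constant. So $d_j:=\tL(\hat u_j)-\tL(u_j)$ vanishes for odd $j$ and has a single sign for even $j$. The function $G=L-\tL$ satisfies $|G(u_j)-d_j|=e_j$.

\emph{Step 2: a contour integral.} $G$ is analytic in the right half-plane and continuous on its closure, with $|G|\le2$. Integrate
\[
G(u)\,\frac{2u_0}{(u+u_0)^2}\prod_{i=-2N}^{2N}\frac{u+u_i}{u-u_i}
\]
around a right half-disc centred at zero, and let its radius grow. The contribution of the arc vanishes. On the imaginary axis the product has modulus one, and $\frac1{2\pi}\int_{\mathbb R}2u_0(u_0^2+x^2)^{-1}dx=1$. The residue theorem therefore gives
\[
\Bigl|\sum_j\frac{a_jG(u_j)}{P_j}\Bigr|\le2,\qquad a_j=\frac{4u_0u_j}{(u_0+u_j)^2},\qquad P_j=\prod_{i\ne j}\frac{u_j-u_i}{u_j+u_i}.
\]
Here $a_0=1$, and $P_j>0$ for even $j$. The non-zero terms $a_jd_j/P_j$ thus have a single sign, and
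\begin{equation}\label{eq:d0}
|d_0|\le2P_0+\sum_ja_je_j\frac{P_0}{|P_j|}.
\end{equation}

\emph{Step 3: the products.} We have $|P_j|=\prod_{i\ne j}\tanh(\frac12|\ln(u_i/u_j)|)$. Put $T=\ln2$ and $a=\ln R\in(0,T)$. Continue the sequence $(u_j)$ indefinitely in both directions. The logarithmic distances from any one node to all the others then form the same multiset,
\[
\{\,lT+a,\ (l+1)T-a,\ (l+1)T,\ (l+1)T\ :\ l\ge0\,\}.
\]
Each $|P_j|$ uses $4N$ of these distances. $P_0$ uses those with $l<N$, which are the $4N$ smallest. Hence $P_0\le|P_j|$. Since $\tanh$ is log-concave, $P_0$ is largest at $a=T/2$, where it equals $\prod_{j=1}^{2N}\tanh^2(jT/4)=B_N$. Finally, $a_j\le4u_0/u_j$ and \eqref{eq:e} give $a_je_j\le16\cdot2^N\varepsilon$. So \eqref{eq:d0} yields
\[
|d_0|\le2B_N+16(4N+1)2^N\varepsilon .
\]

\emph{Step 4: back to the ratio.} Put $\rho=R/\tilde R$, which lies in $(0,2)$. Then $\rho\tilde u_0=R\tilde u_{-1}$ and $u_0=R\hat u_{-1}$. By \eqref{eq:lip}, \eqref{eq:hat} and \eqref{eq:e},
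\[
|\tL(\rho\tilde u_0)-\tL(\tilde u_0)|\le2(e_{-1}+\varepsilon)+|d_0|+(e_0+\varepsilon)\le|d_0|+8\cdot2^N\varepsilon-6\varepsilon .
\]
By convexity of $\tL$, the left side is at least
\[
|\rho-1|\{\tL(\tilde u_0)-\tL(2\tilde u_0)\}\ge|\rho-1|\,v-2\varepsilon .
\]
Therefore $|\rho-1|\,v\le2B_N+(64N+24)2^N\varepsilon$. \qed

\paragraph{Proof of Proposition~\ref{prop:ordinal}.} The idea, that sufficiently log-convex sequences are moment sequences, goes back to \citet{boas1939}. Put $x_0=\tilde x_0=0$. Choose $0=\ell_0<\dots<\ell_M$ with increments that decrease so fast that the polygons through $(x_j,\ell_j)$ and through $(\tilde x_j,\ell_j)$ are both strictly concave. For each $i$ there is then a slope $\sigma_i>0$ with $\ell_i+\sigma_i(x_j-x_i)>\ell_j$ for all $j\ne i$. The matrix
\[
Q_{ji}=\exp[-\theta\{\ell_i+\sigma_i(x_j-x_i)-\ell_j\}],\qquad 0\le i,j\le M,
\]
tends to the identity as $\theta\to\infty$. For large $\theta$, the system $\sum_iQ_{ji}p_i=1$ therefore has a positive solution. The measure with mass $p_i\exp\{-\theta(\ell_i-\sigma_ix_i)\}$ at $\theta\sigma_i$ has Laplace transform $e^{-\theta\ell_j}$ at $x_j$. Taking $j=0$ shows that it is a probability measure. Repeat the construction for $(\tilde x_j)$ with the same large $\theta$.

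For the last claim, apply this to two increasing sequences $(u_j)_{|j|\le2N}$ with $u_{j+2}=2u_j$, one with $u_0/u_{-1}=R$ and the other with $u_0/u_{-1}=\tilde R$. Choose baselines that take these values at the lengths $t_j$. \qed

\begin{remark}[Exact identification beyond Frank's condition]\label{rem:exact}
Suppose that in one of two models agreeing on an interval, the support of $Z$ given $Z>0$ has a positive minimum $z_0$. Then $K$ is linear, whatever the other frailty is. Indeed, $-\ln(L(u)-q)\sim z_0u$ as $u\to\infty$. The function $\ell=-\ln(\tL-q)$ is concave, and $r^{-j}\ell(r^ju)\to z_0K^{-1}(u)$ as $j\to\infty$. So $K^{-1}$ is concave. The ratio $K^{-1}(u)/u$ is then monotone and periodic in $\log u$, hence constant. This covers every integer-valued frailty. An example is the Sibuya law, $L(u)=1-(1-e^{-u})^\alpha$, whose diagonal has index $\alpha<1$.
\end{remark}

\section{Evaluation of the constants}\label{app:const}

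For $r=2$ we have $\omega=9.06472\ldots$ and $e^{-\pi\omega/2}=e^{-\pi^2/\ln2}=6.54869\ldots\times10^{-7}$. Formula \eqref{eq:fourier} gives
\[
g_1=4.9422\ldots\times10^{-6},\qquad \sum_{l\ge2}g_l<5\times10^{-12}.
\]
Thus $\Delta_2=2g_1/\pi+\eta$, where $\eta=\frac2\pi\sum_{l\ge2}g_l/l<1.6\times10^{-12}$. The extremes of $w_0$ are within $10^{-11}$ of $1\pm2g_1$. This gives the values of $\Delta_2$ and $\lambda_2$ in \eqref{eq:numbers}.

Every interval satisfies $\bigl|\int_Jw_0-|J|\bigr|\le\Delta_2$, so $D_2\le2\Delta_2$. For a lower bound, take two intervals of $w_0$-mass $\frac12$, centred at a maximum and at a minimum of $\cos(2\pi y-\phi_1)$. Their lengths $\ell_+$ and $\ell_-$ satisfy
\[
\Bigl|\ell_\pm\pm\frac{2g_1}{\pi}\sin(\pi\ell_\pm)-\frac12\Bigr|\le\eta .
\]
Since $|\ell_\pm-\frac12|\le\Delta_2$, we have $\sin(\pi\ell_\pm)>1-10^{-10}$. Therefore
\[
D_2\ge\ell_--\ell_+\ge\frac{4g_1}{\pi}(1-10^{-10})-2\eta>2\Delta_2-10^{-11}.
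\]
So $D_2=6.292\ldots\times10^{-6}$ and $D_2\ln2=4.361\ldots\times10^{-6}$.

For $0<\alpha<1$, the periodic function $F(y)=r^{-\alpha y}\varphi_\alpha(r^y)$ has Fourier coefficients $-\Gamma(-\alpha-il\omega)/\ln r$ \citep[Appendix~B]{zhao2026}, and $w_\alpha=1+F'/(\alpha F\ln r)$. Take $r=2$ and $\alpha=\frac12$, and use $|\Gamma(\frac12+ix)|^2=\pi/\cosh\pi x$. Then $\max|w_\alpha-1|$ is within $10^{-10}$ of
\[
\frac{2\omega\,|\Gamma(-\frac12-i\omega)|}{\sqrt\pi}=1.849\ldots\times10^{-6}.
\]

\end{document}
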